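# Worst-Case Nucleus Refinement on Paths: Sharp Comparisons at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Is the refinement that distorts nucleus sampling most at each step also the one that distorts whole sequences most? Recent work shows that fine uniform splitting maximizes every convex $f$-divergence among support-preserving refinements of one next-token law. For sequences, it gives a worst case over all models that tends to one with the horizon. We compare refinements on an arbitrary fixed autoregressive model, uniformly in the horizon and the vocabulary. Fine uniform splitting stays exactly extremal for only one divergence, reverse Kullback–Leibler. We characterize all finite generators for which it stays extremal up to a constant. Hellinger and Jensen–Shannon qualify, and total variation (TV) does not. If fine uniform splitting has path TV at most $\delta$, the largest possible path TV of another support-preserving refinement is $\delta\log(1/\delta)+O(\delta)$, with sharp leading constant. This worst case is bounded away from one exactly when $\delta<1/2$. All statements hold at every nucleus threshold $0<\rho<1$.

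## 1 Introduction

Nucleus sampling keeps the most probable atoms until their mass reaches $\rho$ and then renormalizes (Holtzman et al., 2020). Splitting tokens into smaller atoms beforehand can change the sampled law, even when the same tokens survive. The paper *Quotient-First Decoding* (Anonymous, 2027; henceforth QFD) determines this effect for one step. Its Theorem 3.1 describes all reachable laws and shows that one of them, the limit $Q^\infty$ of fine uniform splitting, is farthest from the unsplit decoder $P$ in every $f$-divergence.

QFD points out that this theorem does not order history-dependent path laws. Its path result, Theorem 3.2, is the supremum $1-\max\{\rho,1/2\}^H$ of TV over all models of horizon $H$. At $\rho=.9$ and $H=64$ this exceeds $.998$, so it says little about how sensitive a given model is.

The one-step extremizer can lose after two steps. Take $\rho<4/5$ and a first nucleus of two equally likely tokens, with $Q^\infty=(3/5,2/5)$. Another refinement gives $Q=(2/5,3/5)$. After the first token, continue deterministically. After the second, use another fair nucleus, on which both refinements give $(5/8,3/8)$. The path laws are
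$$P_2=(\tfrac12,\tfrac14,\tfrac14),\qquad Q_2^\infty=(\tfrac35,\tfrac14,\tfrac3{20}),\qquad Q_2=(\tfrac25,\tfrac38,\tfrac9{40}),$$
so $\mathrm{TV}(P_2,Q_2^\infty)=1/10<1/8=\mathrm{TV}(P_2,Q_2)$.

We determine how large this loss can become. **On every model and at every horizon, the single number $\delta=\mathrm{TV}(P_H,Q_H^\infty)$ controls all support-preserving refinements:**
$$\mathrm{TV}(P_H,Q_H)\le\delta\log(1/\delta)+8\delta .$$
The logarithm is necessary, and its coefficient cannot be reduced (Theorem 3.2). We also decide, for each convex generator finite on $(0,\infty)$, whether the extremality in QFD extends to paths exactly, up to a constant, or with no finite constant (Theorem 3.1).

The proofs start from one observation. After extra randomization, the one-step likelihood ratio of any support-preserving refinement is exchangeable with that of $Q^\infty$. This allows a martingale comparison, although neither increment bounds the other pointwise.

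## 2 Same-support strategies and matched likelihood ratios

Fix $0<\rho<1$ and a tie order. For a law with $p_1\ge p_2\ge\cdots$, let $S=\{1,\dots,k\}$ be its nucleus, $Z=p(S)$, and $P_i=p_i/Z$ on $S$. By QFD, Theorem 3.1, the laws with support $S$ obtained by splitting tokens, truncating and merging back are exactly
$$\mathcal R_\rho(p)=\{q\in\mathcal P(S):\rho q_i\le p_i\text{ for all }i\in S\}.\tag{1}$$
All are positive on $S$. The fine-uniform limit belongs to this set. It has $Q^\infty_i=p_i/\rho$ for $i<k$ and puts the remaining mass on $k$.

A *model* of horizon $H$ assigns a law $p_h$ on a finite alphabet to each history $h$ of length less than $H$. A *strategy* chooses $Q_h\in\mathcal R_\rho(p_h)$ at each history. The kernels $P_h,Q_h,Q_h^\infty$ generate path laws $P_H,Q_H,Q_H^\infty$ with a common support.

A *generator* is a convex function $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$ that is not identically zero. We write $D_f(Q\|P)=\mathbb E_Pf(Q/P)$. Nonnegativity is only a normalization, since subtracting a supporting line at $1$ leaves $D_f$ unchanged. Logarithms are natural.

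A *matched pair* consists of processes $M_t=\prod_{s\le t}\mu_s$ and $L_t=\prod_{s\le t}\ell_s$ on a finite filtered probability space, with predictable numbers $0<\beta_t\le1\le r_t<2$, such that, given $\mathcal F_{t-1}$:

- $\mu_t$ and $\ell_t$ have the same law, with mean one;
- this law is supported on $\{\beta_t,r_t\}$ and gives mass at least $1/2$ to $r_t$.

Two variables with the same two-point law are exchangeable. Hence $(\mu_t,\ell_t)$ is conditionally exchangeable.

**Proposition 2.1** (Reduction to a matched pair). *For every model and strategy there is a matched pair such that, for all generators $f$,*
$$D_f(Q_H^\infty\|P_H)=\mathbb Ef(M_H),\qquad D_f(Q_H\|P_H)\le\mathbb Ef(L_H).\tag{2}$$

The reduction uses the fact that the boundary token is the least probable token in the nucleus. Its proof is in Section A.1.

## 3 Sharp comparisons, however long the path

### 3.1 Which divergences keep their extremizer?

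Let $C_\rho(f)\in[1,\infty]$ be the least constant $C$ such that
$$D_f(Q_H\|P_H)\le C\,D_f(Q_H^\infty\|P_H)\tag{3}$$
for all horizons, models and strategies. Set $C_\rho(f)=\infty$ if no finite constant works. For $H=1$, QFD proves (3) with $C=1$ for every $f$. Write
$$w(x)=f(1-x)+f(1+x),\qquad 0\le x<1.$$

**Theorem 3.1** (Classification of path extremality). *Let $0<\rho<1$ and let $f$ be a generator.*

1. *$C_\rho(f)=1$ if and only if $f(t)=c(t-1-\log t)$ for some $c>0$, that is, $D_f(Q\|P)=c\,\mathrm{KL}(P\|Q)$.*
2. *$C_\rho(f)<\infty$ if and only if all of the following hold:*
   - **(A)** *$f(t)>0$ for $t\ne1$, and $f(t)=O(t)$ as $t\to\infty$;*
   - **(B)** *$f(t^2)=O(f(t))$ as $t\downarrow0$;*
   - **(C)** *$w(2x)=O(\min\{f(1-x),f(1+x)\})$ as $x\downarrow0$;*
   - **(D)** *$\int_0^xw(s)s^{-2}\,ds=O(w(x)/x)$ as $x\downarrow0$.*

*Under these conditions, $C_\rho(f)$ is bounded independently of $\rho$.*

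| Divergence | Constant on paths | Reason |
|---|---|---|
| $\mathrm{KL}(P\Vert Q)$ | $1$ | Part 1 |
| Squared Hellinger, Jensen–Shannon, triangular, power divergences of order in $(0,1)$ | Finite and greater than $1$ | (A)–(D) hold |
| $\mathrm{KL}(Q\Vert P)$, $\chi^2(Q\Vert P)$, Jeffreys | Infinite | (A) fails |
| $\chi^2(P\Vert Q)$ | Infinite | (B) fails |
| Total variation | Infinite | (D) fails |

*Proof idea.* The running maxima of $|\log L_t|$ and $|\log M_t|$ have comparable moments at every scale. Conditions (A)–(D) let us pass between these maxima and the terminal divergences. Conversely, binary nuclei can drive the two likelihood ratios along any sufficiently flat segment in the plane. The optimal value of $\mathbb E[f(L_H)-Cf(M_H)]$ is therefore concave along such segments. This concavity and one two-step example force the stated conditions. See Sections A.4 and B.3. □

### 3.2 Total variation loses exactly one logarithm

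Since no constant works for TV, consider its modulus
$$\Phi_\rho(\delta)=\sup\{\mathrm{TV}(P_H,Q_H):\mathrm{TV}(P_H,Q_H^\infty)\le\delta\},$$
again over all horizons, models and strategies.

**Theorem 3.2** (Sharp modulus and separation threshold). *For $0<\rho<1$ and $0<\delta<1/2$,*
$$\delta\log\frac1\delta-\delta\log4\ \le\ \Phi_\rho(\delta)\ \le\ \delta\log\frac1\delta+8\delta.\tag{4}$$
*Moreover, for an absolute constant $K$,*
$$\Phi_\rho(\delta)\le1-\exp\Big(-K\log^2\frac2{1-2\delta}\Big)<1.\tag{5}$$
*For $\delta\ge1/2$, $\Phi_\rho(\delta)=1$.*

*Key argument.* Proposition 3.3 below bounds the contribution of each scale $s$ of $|L_H-1|$ by about $\delta\,ds/s$. Integrating from $s\approx\delta$ to $s\approx1$ gives the upper bound, and a staircase of binary nuclei attains this contribution at all scales together. At the threshold, one strategy suppresses a stopping token while $Q^\infty$ suppresses an equally likely competitor. Each appears first half of the time. Full proofs are in Sections A.2, A.3 and B.2. □

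The lower bounds in both theorems use strictly positive models and a single split map that does not depend on the history.

For a given model, the worst path TV over all support-preserving refinements thus lies between $\delta$ and $\delta(8+\log(1/\delta))$, where $\delta=\mathrm{TV}(P_H,Q_H^\infty)$. Both kernels defining $\delta$ are explicit functions of $p_h$. One can therefore estimate $\delta$ to additive error $\varepsilon$, with probability $9/10$, from $O(H/\varepsilon^2)$ next-token distributions (Price et al., 2026, Theorem 2). No search over refinements is needed.

### 3.3 The two inequalities behind the upper bounds

**Proposition 3.3** (Truncated second moments). *For every matched pair and all $c,s>0$,*
$$\mathbb E\min\Big\{1,\frac{(L_H-c)^2}{s^2}\Big\}\le\frac{(1-c)^2}{s^2}+2\Big(1+\frac cs\Big)\mathbb E|M_H-1|.\tag{6}$$

The proof uses Burkholder's weak-type function. Its usual application requires one increment to bound the other pointwise. Here $\ell_t$ can jump while $\mu_t$ barely moves. We show that the excess on such an outcome is cancelled on the exchanged outcome, with no loss in the constant.

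Put $X_t=\log M_t$, $Y_t=\log L_t$, $X^*=\max_{t\le H}|X_t|$ and $Y^*=\max_{t\le H}|Y_t|$.

**Proposition 3.4** (Log-likelihood tails). *There is an absolute constant $B$ such that, for every matched pair, $\lambda\ge0$, $\kappa>0$ and integer $n\ge1$,*
$$\Pr(Y^*>\lambda+nB\kappa)\le2^{-n}\Pr(Y^*>\lambda)+2\Pr(X^*>\kappa/2).\tag{7}$$

The last coefficient, $2$, produces the threshold $1/2$ in Theorem 3.2.

## 4 Related work and scope

**Closest work.** The refinement problem, the set (1), the construction realizing it and the one-step extremizer are due to QFD. Theorem 3.1 determines how far that extremality extends to paths. Theorem 3.2 adds a model-specific, horizon-free bound to QFD's worst case over models. Zeng (2026) optimizes top-$p$ distortion over trees that regroup a fixed answer law. Song and Shah (2026) bound nucleus probabilities when the weights are uncertain. We keep the tree and the weights fixed.

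**Relation to martingale comparison and adaptive composition.** The function in Section A.2 is due to Burkholder (1984), and the staircase adapts his extremal examples for martingale transforms. The logarithmic loss for transforms in $L^1$ is classical. Osękowski (2008) gives its sharp $L\log L$ form under differential subordination, and integrating weak-type functions over scales is a method he developed. Sequences with equal conditional laws are called tangent. Proposition 3.4 follows the good-$\lambda$ method and the factor-two comparison of maxima for such sequences (Hitczenko, 1988; Kwapień & Woyczyński, 1992); see also Osękowski (2007). Those results concern additive martingales and sums. We need a multiplicative comparison of terminal values, the exact constant for exchangeable increments, and examples made of nucleus kernels.

Kabanov et al. (1986) bound TV on a filtered space from both sides through the Hellinger process. That process is monotone under stepwise domination, so their theory is a natural route to the qualitative statement $\Phi_\rho(0+)=0$. Dzhaparidze and Valkeila (1990) give predictable bounds for Hellinger-type distances. Avital et al. (2026) characterize TV up to constants for product measures. Tran et al. (2026) show, for privacy filters, that pathwise accounting of trade-off curves can fail under adaptivity.

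**Limitations.** We do not determine the linear term in (4), the exact rate in (5), or the finite constants $C_\rho(f)>1$. The upper bound in (4) is informative only for $\delta$ below about $.09$. The lower-bound models have long horizons and large alphabets. QFD's measurements use eight children per token, so they are not measurements of $\delta$. We report no experiments.

## 5 Conclusion

Fine uniform splitting is the exact worst case on paths only for reverse KL, and it is within a constant of the worst case precisely under (A)–(D). In TV it controls every support-preserving refinement up to a sharp logarithmic factor. A gap below $1/2$ for this one refinement rules out near-singularity for all of them, at any length.

## A Proofs of the upper bounds

### A.1 The matched pair

*Proof of Proposition 2.1.* Generate tokens from $P_H$. At a history with $k=1$ or $Z=\rho$, the set (1) is $\{P\}$, and we put $\mu=\ell=\beta=r=1$.

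At any other history, let $q$ be the strategy's kernel and set
$$r=Z/\rho,\qquad b=P_k\le\tfrac12,\qquad \beta=Q_k^\infty/P_k=r-(r-1)/b\in(0,1).$$
Since $(1-b)r+b\beta=1$, we have $r<2$. By (1), the numbers $\lambda_i=(p_i-\rho q_i)/(Z-\rho)$ form a probability vector on $S$, and
$$q_i/P_i=r-(r-1)\lambda_i/P_i.$$

When token $i$ is drawn, put $\mu=Q_i^\infty/P_i$. This equals $\beta$ if $i=k$ and $r$ otherwise. Toss a fresh coin with success probability $\lambda_ib/P_i$, which is at most one because $P_i\ge b$. Put $\ell=\beta$ on success and $\ell=r$ otherwise. Then
$$\Pr(\ell=\beta)=b=\Pr(\mu=\beta),\qquad\mathbb E[\ell\mid i]=q_i/P_i.$$

In the filtration generated by tokens and coins, this is a matched pair with $M_H=Q_H^\infty/P_H$. The coins are independent given the token path, so $\mathbb E[L_H\mid\text{tokens}]=Q_H/P_H$. Jensen's inequality gives (2). □

### A.2 Exchangeable increments and the logarithmic bound

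Define
$$u(x,y)=\begin{cases}y^2-x^2,&|x|+|y|<1,\\1-2|x|,&|x|+|y|\ge1,\end{cases}\qquad W=\{(x,y):|x|>1+|y|\}.$$
Comparing the two formulas gives
$$\min\{1,y^2\}-2|x|\le u(x,y)\le1-2|x|\ \text{ everywhere},\qquad u(x,y)\le y^2-x^2\ \text{ off }W.\tag{8}$$

**Lemma A.1** (Exchange inequality). *Let $|x|+|y|<1$ and $0\le\theta\le1$, and put*
$$\Delta(a,b)=u(x+a,y+\theta b)-u(x,y)+2xa-2\theta yb.$$
*Then $\Delta(a,b)+\Delta(b,a)\le0$ for all real $a,b$.*

*Proof.* Let $g=1-x$, so that $g>|y|$. Call $(a,b)$ *outer* if $(x+a,y+\theta b)\in W$. By (8), every $(a,b)$ satisfies
$$\Delta(a,b)\le g^2-y^2-2ga-2\theta yb=\theta^2b^2-a^2+(a-g)^2-(y+\theta b)^2.\tag{9}$$
If $(a,b)$ is not outer, then also
$$\Delta(a,b)\le\theta^2b^2-a^2.\tag{10}$$
If neither $(a,b)$ nor $(b,a)$ is outer, adding the two instances of (10) proves the claim.

Suppose now that $(a,b)$ is outer. Negating $x,y,a,b$ together preserves $\Delta$ and outerness, so we may assume $a>g+|\zeta|$, where $\zeta=y+\theta b$. Then (9) gives
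$$\Delta(a,b)\le y^2-g^2-2g|\zeta|-2y\zeta\le0.$$
Thus every outer pair has $\Delta\le0$, which settles the case where both pairs are outer.

It remains to treat $(a,b)$ outer as above and $(b,a)$ not outer. If $a+b\ge g-\theta y$, apply (9) to both terms:
$$\Delta(a,b)+\Delta(b,a)\le2(g^2-y^2)-2(g+\theta y)(a+b)\le-2(1-\theta^2)y^2.$$
Otherwise $0<a-g<-(b+\theta y)$. Apply (9) to the first term and (10) to the second:
$$\begin{aligned}\Delta(a,b)+\Delta(b,a)&\le-(1-\theta^2)(a^2+b^2)+(b+\theta y)^2-(y+\theta b)^2\\&=-(1-\theta^2)(a^2+y^2).\qquad\square\end{aligned}$$

*Proof of Proposition 3.3.* Put $x_t=(1+c/s)(M_t-1)$ and $y_t=(L_t-c)/s$. We show that $u(x_t,y_t)$ is a supermartingale. Condition on $\mathcal F_{t-1}$ and write $(x,y)=(x_{t-1},y_{t-1})$.

If $|x|+|y|\ge1$, then (8) and Jensen's inequality give $\mathbb Eu(x_t,y_t)\le1-2|x|=u(x,y)$.

If $|x|+|y|<1$, the increment is $(a,\theta b)$, where
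$$(a,b)=\Big(1+\frac cs\Big)M_{t-1}(\mu_t-1,\ \ell_t-1),\qquad\theta=\frac{L_{t-1}}{(c+s)M_{t-1}}=\frac{c+sy}{c+s(1+x)}.$$
Since $y<1+x$, we have $0<\theta<1$. The pair $(a,b)$ is centered and exchangeable, so
$$\mathbb Eu(x_t,y_t)-u(x,y)=\tfrac12\mathbb E[\Delta(a,b)+\Delta(b,a)]\le0.$$

Hence $\mathbb Eu(x_H,y_H)\le u(0,y_0)\le y_0^2$. The lower bound in (8) now gives (6). □

*Proof of the upper bound in (4).* For every $l\ge0$,
$$(1-l)_+\le\frac14\int_0^{1/4}\min\Big\{1,\frac{(l-1)^2}{s^2}\Big\}ds+\min\Big\{1,\Big(l-\frac54\Big)^2\Big\}-\frac1{16}.\tag{11}$$
To check this, put $y=l-1$. For $|y|\le1/4$, the first term is $|y|/2-y^2$ and equality holds. For $|y|>1/4$, the right side is $\min\{1,(y-1/4)^2\}$. This is at least $(-y)_+$, because $y\ge-1$ and $(y-1/4)^2+y=(y+1/4)^2$.

By Proposition 2.1, $\mathrm{TV}(P_H,Q_H)\le\mathbb E(1-L_H)_+$ and $\mathbb E|M_H-1|\le2\delta$. Apply (6) with $c=1$ inside the integral in (11), and with $(c,s)=(5/4,1)$ to the second term. This gives
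$$\mathrm{TV}(P_H,Q_H)\le\frac14\int_0^{1/4}\min\{1,4\delta(1+1/s)\}\,ds+9\delta.$$
If $\delta\le1/16$, split the integral at $s=4\delta$. The right side is at most
$$\delta+\frac\delta4+\delta\log\frac1{16\delta}+9\delta<\delta\log\frac1\delta+8\delta.$$
If $1/16<\delta\le1/8$, it is at most $1/16+9\delta\le10\delta$, which suffices because $\log8>2$. For $\delta>1/8$ the claimed bound exceeds one. □

### A.3 Log-likelihood tails and the threshold

*Proof of Proposition 3.4.* Set $N_0=0$ and
$$N_t=\max_{1\le s\le t}\max\{2|X_s|,\ |\log\ell_s|,\ \log r_s\}.$$

*Step 1: $\Pr(N_H>\kappa)\le2\Pr(X^*>\kappa/2)$.*

Let $T$ be the first time with $N_t>\kappa$, and let $D_t=\{|X_t|>\kappa/2\}$. Work on $\{T\ge t\}$, conditionally on $\mathcal F_{t-1}$. There $|X_{t-1}|\le\kappa/2$, so $|\log\mu_t|>\kappa$ implies $D_t$.

If $\log r_t>\kappa$, then $D_t$ has conditional probability at least $1/2$. Otherwise $\{T=t\}\subseteq D_t\cup\{|\log\ell_t|>\kappa\}$, and the last event is as likely as $\{|\log\mu_t|>\kappa\}\subseteq D_t$. In both cases,
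$$\Pr(T=t\mid\mathcal F_{t-1})\le2\Pr(D_t\mid\mathcal F_{t-1}).$$
The events $\{T\ge t\}\cap D_t$ are disjoint subsets of $\{X^*>\kappa/2\}$. Summing over $t$ proves the claim.

*Step 2: for an absolute constant $C_0$ and all $v>0$,*
$$\Pr(\exists t\le H:\ N_t\le\kappa,\ |Y_t-X_t|>v)\le C_0\kappa^2/v^2.\tag{12}$$

Write $[x]=x\mathbf 1\{|x|\le\kappa\}$ and $I_t=\mathbf 1\{N_{t-1}\le\kappa,\ \log r_t\le\kappa\}$. The sequence $I_t$ is predictable and nonincreasing. The process $\sum_{s\le t}I_s([\log\ell_s]-[\log\mu_s])$ is a martingale, and it equals $Y_t-X_t$ when $N_t\le\kappa$. Its terminal second moment is at most $4J$, where
$$J=\mathbb E\sum_tI_t[\log\mu_t]^2.$$
By Doob's inequality, it suffices to prove $J=O(\kappa^2)$.

For $\alpha>0$, $\alpha\ne1$, let
$$G_\alpha(z)=\frac{z^\alpha-1-\alpha(z-1)}{\alpha(\alpha-1)}\ge0.$$
Comparing second derivatives gives $G_\alpha(z)\ge e^{-\alpha\kappa}(z-1-\log z)$ for $z\ge e^{-\kappa}$. Also $e^x-1-x\ge x^2/(2+|x|)$ for all real $x$. Therefore
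$$[\log z]^2\le(2+\kappa)e^{\alpha\kappa}G_\alpha(z)\qquad(z>0).$$

Let $\tau=\sum_tI_t$. We have $M_\tau\le e^{3\kappa/2}$, and $M_{t-1}\ge e^{-\kappa/2}$ when $I_t=1$. Since $\mu_t$ has conditional mean one, telescoping gives
$$J\le(2+\kappa)e^{3\alpha\kappa/2}\,\mathbb E\sum_tI_tM_{t-1}^\alpha G_\alpha(\mu_t)=(2+\kappa)e^{3\alpha\kappa/2}\,\frac{\mathbb EM_\tau^\alpha-1}{\alpha(\alpha-1)}.$$
For $\kappa\le1$, take $\alpha=2/\kappa$ to get $J\le\frac32e^6\kappa^2$. For $\kappa>1$, take $\alpha=1/(2\kappa)$. The last fraction is then at most $4\kappa$, so $J\le12e^{3/4}\kappa^2$.

*Step 3: iteration.*

Choose $B>2$ with $4C_0/(B-2)^2\le1/2$. Let $\tau_j$ be the first time with $|Y_t|>\lambda+jB\kappa$, and put $E_j=\{\tau_j\le H,\ N_{\tau_j}\le\kappa\}$. These events decrease in $j$. On $E_j$ we have $|Y_{\tau_j}|\le\lambda+jB\kappa+\kappa$.

Given $\mathcal F_{\tau_j}$, the factors after $\tau_j$ form another matched pair, whose quantities we mark with primes. On $E_{j+1}$, at the original time $\tau_{j+1}$, we have
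$$N'\le2\kappa,\qquad |X'|\le\kappa,\qquad |Y'|>(B-1)\kappa.$$
Applying (12) with $2\kappa$ and $v=(B-2)\kappa$ gives $\Pr(E_{j+1})\le\frac12\Pr(E_j)$.

Finally, $E_0\subseteq\{Y^*>\lambda\}$ and $\{Y^*>\lambda+nB\kappa,\ N_H\le\kappa\}\subseteq E_n$. Together with Step 1, this proves (7). □

*Proof of (5).* Put $\varepsilon=1-2\delta$, $\eta=\varepsilon/8$, $\kappa=2\log(1/\eta)$ and $n=\lceil\log_2(1/\eta)\rceil$. Doob's inequality for $(1-M_t)_+$ and for $M_t$ gives
$$\Pr(X^*>\kappa/2)\le\frac\delta{1-\eta}+\eta.$$
Since $2\delta/(1-\eta)\le1-\varepsilon+\eta$, inequality (7) with $\lambda=0$ yields
$$\Pr(Y^*>nB\kappa)\le1-\varepsilon+4\eta=1-\varepsilon/2.$$
Hence
$$1-\mathrm{TV}(P_H,Q_H)\ge\mathbb E\min\{1,L_H\}\ge\tfrac\varepsilon2e^{-nB\kappa}.$$
Both $n$ and $\kappa$ are $O(\log(2/\varepsilon))$, so (5) follows. □

### A.4 Sufficiency in Theorem 3.1

For part 1, the variables $\log\ell_t$ and $\log\mu_t$ have equal means. Thus $\mathbb E\log L_H=\mathbb E\log M_H$, and Proposition 2.1 gives (3) with $C=1$.

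For part 2, assume (A)–(D). Constants implicit in $\lesssim$ and $\asymp$ depend only on $f$. Put $\omega(\lambda)=f(e^{-\lambda})$, a continuous increasing function on $[0,\infty)$ with $\omega(0)=0$. We claim
$$\begin{gathered}\omega(2\lambda)\lesssim\omega(\lambda)\quad(\lambda>0),\qquad f(t)\asymp\omega(|\log t|)\quad(0<t\le2),\\ \int_0^x\frac{\omega(s)}{s^2}\,ds\lesssim\frac{\omega(x)}x\quad(0<x\le1).\end{gathered}\tag{13}$$
Condition (C) gives $w(2x)\asymp w(x)\asymp f(1\pm x)$ near zero, and hence $\omega\asymp w$ there. Condition (D) then gives the integral bound near zero, and (B) gives doubling near infinity. For $t\le1$ the middle relation is an identity. Positivity and continuity cover the remaining compact ranges.

By Proposition 2.1, it suffices to prove
$$\mathbb Ef(L_H)\lesssim\mathbb E\omega(Y^*)\lesssim\mathbb E\omega(X^*)\lesssim\mathbb Ef(M_H).$$

*First inequality.* On $\{L_H\le2\}$, use (13). On $\{L_H>2\}$, condition (A) gives $f(L_H)\lesssim L_H$. Let $\tau$ be the first time with $L_t>2$. Then $L_\tau\le4$, so
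$$\mathbb E[L_H;\tau\le H]=\mathbb E[L_\tau;\tau\le H]\le4\Pr(Y^*>\log2)\lesssim\mathbb E\omega(Y^*).$$

*Second inequality.* Put $\kappa=\lambda/(nB)$ in (7) and integrate against $d\omega(\lambda)$:
$$\mathbb E\omega(Y^*/2)\le2^{-n}\mathbb E\omega(Y^*)+2\,\mathbb E\omega(2nBX^*).$$
All terms are finite. By doubling, a large enough $n$, depending only on $f$, lets us absorb the first term on the right. The last term is $\lesssim\mathbb E\omega(X^*)$.

*Third inequality.* Let $R=|M_H-1|$. For $0<\lambda\le1$, the event $X^*>\lambda$ implies $\max_t|M_t-1|>\lambda/2$. Doob's inequality for $(|M_t-1|-\lambda/4)_+$ gives
$$\Pr(X^*>\lambda)\le\frac4\lambda\,\mathbb E[R;\,4R>\lambda].$$
Doubling gives $\omega(x)\lesssim\int_0^x\omega(\lambda)\,d\lambda/\lambda$. Therefore
$$\mathbb E\omega(X^*\wedge1)\lesssim\mathbb E\Big[R\int_0^{1\wedge4R}\frac{\omega(\lambda)}{\lambda^2}\,d\lambda\Big]\lesssim\mathbb Ef(M_H).\tag{14}$$
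In the last step, for $R\le1/4$ the bracket is $\lesssim\omega(4R)\asymp f(M_H)$ by (13). For $R>1/4$ it is $\lesssim R\lesssim f(M_H)$, by convexity and positivity.

It remains to bound $\int_1^\infty\Pr(X^*>\lambda)\,d\omega(\lambda)$. For $\lambda\ge1$,
$$\Pr(\min_tX_t<-\lambda)\le2\Pr(X_H<-\lambda/4),\qquad\Pr(\max_tX_t>\lambda)\le2e^{1-\lambda}\Pr(X^*>1).$$
For the first bound, stop when $M_t<e^{-\lambda}$. By Markov's inequality, $M_H$ is at most twice the stopped value with conditional probability at least $1/2$, and $\log2<3/4$. For the second, stop when $M_t>e$. The stopped value is at most $2e$, and Doob's inequality applies from that time.

The first bound integrates to at most $2\,\mathbb E\omega(4(-X_H)_+)\lesssim\mathbb Ef(M_H)$. Since $\omega$ grows polynomially, the second integrates to $O(\Pr(X^*>1))$, which is $\lesssim\mathbb Ef(M_H)$ by (14). □

## B Constructions and converse results

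### B.1 Steering the two likelihood ratios

In this section the *state* $(m,l)$ is the pair of running likelihood ratios $(Q^\infty/P,\ Q/P)$, and probabilities are taken under $P$. We use three *elementary steps*. In each, the mass outside the nucleus is spread evenly over many other tokens.

- **Idle step.** One token has mass $(1+\rho)/2$. The state does not change.
- **Fair step.** Take $0<a<\min\{1,1/\rho-1\}$ and $|\theta|\le1$. Two tokens have mass $\rho(1+a)/2$ each, and $q=\frac12(1+\theta a,1-\theta a)$ lies in (1). The state becomes $(m(1\pm a),\,l(1\pm\theta a))$, each with probability $1/2$.
- **Jump step.** Fix $k\ge2$ with $\rho k/(k-1)<1$. Take $0<\beta<1$ and $r=(k-\beta)/(k-1)$. The nucleus has $k$ tokens of mass $\rho r/k$, and $q$ is $Q^\infty$ with coordinates $1$ and $k$ exchanged. Token $1$ multiplies the state coordinatewise by $(r,\beta)$, token $k$ by $(\beta,r)$, and the others by $(r,r)$.

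A finite tree of such steps, padded with idle steps, defines a strictly positive model and a strategy.

A single split map realizes this strategy, by the reachability construction of QFD. Reserve one unsplit token for idle steps, and give every other node $h$ its own nucleus tokens. Choose the weights of its token $i$ so that, at $h$, one child has mass $\rho Q_h(i)$ and the others are lighter than $\min_j\rho Q_h(j)$. Take the alphabet so large that all tokens outside that nucleus are also lighter than this minimum. The child nucleus at $h$ then consists exactly of the designated children.

Call a nonvertical closed segment in $(0,\infty)^2$ *admissible* if its slope $\sigma$ satisfies $|\sigma|\le l/m$ at all its points. Horizontal segments are admissible, and so are segments of rays from the origin. A *splitting* moves an interior point of an admissible segment to the two endpoints, preserving the mean. A *scheme* is a finite tree of splittings and elementary steps.

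**Lemma B.1** (Realizing schemes). *The terminal law of a scheme is a weak limit of terminal laws of elementary trees with the same initial state. These laws are all supported in one compact subset of $(0,\infty)^2$.*

*Proof.* Induct on the depth. Only an initial splitting needs an argument. From a point $(m,l)$ of the segment, the fair step with $a=d/m$ and $\theta=\sigma m/l$ moves by $\pm d(1,\sigma)$. Let $d$ be the smaller of a fixed small constant and the horizontal distance to the nearer endpoint, and idle if $d=0$.

This walk is a bounded martingale, so it converges almost surely. Its increments tend to zero, so the limit is an endpoint, and the mean fixes the two endpoint probabilities. After $n$ steps, attach the $n$th approximating tree for the subscheme at the nearer endpoint. Elementary trees act by coordinatewise multiplication, so the laws converge as required and stay in a fixed compact set. □

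**Lemma B.2** (Staircase). *For $0<x_0<x_*<1$, there is a sequence of models and strategies along which, for every generator $f$,*
$$D_f(Q_H^\infty\|P_H)\to\frac{x_0}2\,\frac{w(x_*)}{x_*},\qquad D_f(Q_H\|P_H)\to\frac{x_0}2\int_{x_0}^{x_*}w\Big(\frac x{1+x}\Big)\frac{dx}{x^2}.\tag{15}$$

*Proof.* Split $(1,1)$ horizontally to $(1\pm x_0,1)$. On the two branches use coordinates $(\xi,y)$ defined by $m=1\pm\xi$ and $l=1+y$. Fix a partition of $[x_0,x_*]$. For consecutive points $x<x'$, put
$$\sigma=\frac1{1+x'},\qquad z=\Big(\frac{x+x'}2,\ -\sigma\frac{x'-x}2\Big).$$
Split $(x,0)$ between $(0,\sigma x)$ and $z$. Then split $z$ between $(0,-\sigma x')$ and $(x',0)$. Stop when $\xi=0$ or $\xi=x_*$.

Both segments have absolute slope $\sigma$ and lie in the triangle with vertices $(0,\pm\sigma x')$ and $(x',0)$. The linear inequality $l\ge\sigma m$ holds at these vertices on either branch, so both segments are admissible.

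From $(x,0)$, the points $(x',0)$, $(0,\sigma x)$ and $(0,-\sigma x')$ are reached with respective probabilities
$$\frac x{x'},\qquad\frac{x'-x}{x+x'},\qquad\frac x{x'}\cdot\frac{x'-x}{x+x'}.$$
Level $x$ is therefore reached with total probability $x_0/x$. Each of the states $(m,l)=(1\pm x_*,1)$ receives mass $x_0/(2x_*)$. As the mesh tends to zero, the remaining mass converges to $x_0\,dx/(2x^2)$ on each of the curves $(m,l)=(1,\,1\pm x/(1+x))$. Lemma B.1 and a diagonal choice give (15). □

### B.2 Sharpness in Theorem 3.2

*Lower bound in (4).* For $f(t)=|t-1|/2$ we have $w(x)=x$. If $x_0<2\delta$, the first limit in (15) is below $\delta$. Hence
$$\Phi_\rho(\delta)\ge\frac{x_0}2\log\frac{x_*(1+x_0)}{(1+x_*)x_0}.$$
Let $x_*\uparrow1$ and $x_0\uparrow2\delta$ to obtain
$$\Phi_\rho(\delta)\ge\delta\log\frac{1+2\delta}{4\delta}\ge\delta\log\frac1\delta-\delta\log4.$$

*The case $\delta\ge1/2$.* Repeat a jump step until token $1$ appears or $n$ steps have been taken. The terminal state can have $m<1$ only if token $k$ appears before token $1$. By symmetry this has probability at most $1/2$, so
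$$\mathrm{TV}(P_H,Q_H^\infty)=\mathbb E(1-m)_+\le1/2.$$
If token $1$ appears, then $l\le2^n\beta$. Thus
$$\mathrm{TV}(P_H,Q_H)\ge\big(1-(1-1/k)^n\big)(1-2^n\beta).$$
Let $\beta\downarrow0$ and then $n\to\infty$. □

### B.3 Necessity in Theorem 3.1

Assume (3) holds with a finite $C$, and put $F(m,l)=f(l)-Cf(m)$. Let $V(z)$ be the supremum of the expected terminal value of $F$ over schemes started at $z$, including the empty scheme.

Then $V\ge F$, and $V(1,1)=0$ by Lemma B.1. Concatenating schemes shows that $V(z)$ is at least the average of $V$ after any one move. Every state $(m,l)$ can be reached from $(1,1)$ with positive probability, horizontally to $(m/l,1)$ and then along a ray. Hence $V$ is finite everywhere, and it is concave on every admissible segment.

*Linear growth.* The function $t\mapsto V(t,(C+1)t)$ is finite and concave, so it is bounded above by an affine function. For $t\ge1$, convexity and $f(1)=0$ give $f((C+1)t)\ge(C+1)f(t)$. Therefore
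$$f(t)\le F(t,(C+1)t)\le V(t,(C+1)t),$$
and $f(t)=O(t)$.

*No corner at one.* Insert (15) into (3), cancel $x_0$, and let $x_0\downarrow0$:
$$\int_0^{x_*}w\Big(\frac x{1+x}\Big)\frac{dx}{x^2}\le C\,\frac{w(x_*)}{x_*}.\tag{16}$$
By convexity, $w(x)/x$ has a limit as $x\downarrow0$. Finiteness of the integral forces this limit to be zero.

Now split $(1,1)$ between $(m,1)$ and $(1-\varepsilon(m-1),1)$. This gives $\varepsilon V(m,1)\le Cf(1-\varepsilon(m-1))=o(\varepsilon)$, so
$$V(m,1)\le0\quad\text{for all }m>0.\tag{17}$$

*Positivity.* Suppose $f$ vanishes at some $t\ne1$. Then it vanishes on a nonempty open interval $I$. On the strip $I\times(0,\infty)$ we have $V(m,l)\ge f(l)\ge0$, and $V=0$ on $I\times\{1\}$ by (17).

A nonnegative concave function with an interior zero vanishes identically. So zeros of $V$ propagate within the strip along rays and horizontal lines. Fix $m\in I$ and $c>1$ with $m/c,\,cm\in I$. A zero at $(m,l)$ then gives a zero at $(m,l')$ for every $l'\in[l/c,cl]$. Iterating yields $f\equiv0$, a contradiction. This completes (A).

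*Condition (B).* Take one jump step, and take a second if token $1$ appears. Then $l=\beta^2$ with probability $k^{-2}$, while $m\in[\beta,4]$ always. By (3),
$$f(\beta^2)\le k^2C\big(f(\beta)+f(4)\big).$$
For $\beta\le1/2$ we have $f(\beta)\ge f(1/2)>0$, which proves (B).

*Condition (C).* Let $0<x\le1/5$ and $\eta\in\{-1,1\}$, and use coordinates $m=1+\eta\xi$, $l=1+y$. On the rectangle $0\le\xi\le x$, $|y|\le2x$ we have $l/m\ge1/2$. Segments of absolute slope at most $1/2$ are therefore admissible there.

Split $(x/2,y)$ between $(x/4,\,y-x/8)$ and $(3x/4,\,y+x/8)$. Split the latter between $(x/2,\,y+x/8)$ and $(x,\,y+x/8)$. Continue only from $(x/2,\,y+x/8)$, which is reached with probability $1/4$. Sixteen rounds from $(x/2,0)$ stay in the rectangle and reach $y=2x$ with probability $4^{-16}$. By (17),
$$0\ge V(1+\eta x/2,\,1)\ge4^{-16}f(1+2x)-Cf(1+\eta x).$$
Reflecting $y$ gives the same bound for $f(1-2x)$. Both signs $\eta$ are allowed, so (C) follows.

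*Condition (D).* For small $x$, condition (C) and the monotonicity of $w$ give $w(x)=O(w(x/2))=O(w(x/(1+x)))$. Now (16) implies (D).

*The case $C=1$.* The function $t\mapsto V(t,t)$ is nonnegative and concave, and it vanishes at $1$. Hence it is identically zero. A fair step with $\theta=-1$ takes $(t,t)$ to $z_\pm(t)=t(1\pm a,\,1\mp a)$. Since $F$ is antisymmetric,
$$0\ge V(z_+(t))+V(z_-(t))\ge F(z_+(t))+F(z_-(t))=0.$$
Thus $V=F$ on both rays. The functions $F(z_+(t))$ and $F(z_-(t))$ are concave and sum to zero, so both are affine.

Varying $a$ shows that $f(ct)-f(t)$ is affine in $t$ for every $c$ in some interval $(1,c_0)$. Take second derivatives in the sense of measures. The Radon measure $t\,f''(dt)$ on $(0,\infty)$ is invariant under these dilations, and hence under all dilations. It is therefore a multiple of $dt/t$, so $f$ is a multiple of $-\log t$ plus an affine function. The normalization $f\ge0=f(1)$ makes $f$ a positive multiple of $t-1-\log t$. □
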